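# Nonparametric Estimation of Isotropic Covariance Functions at High-Dimensional Random Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

The isotropic covariance functions valid in $\mathbb R^\infty$ form a model that does not depend on the dimension. We determine how the difficulty of estimating them does. One realization of a Gaussian field with mean zero and variance one is observed at $n$ random sites in $\mathbb R^d$. The coordinates are i.i.d. and sub-Gaussian, the typical distance is scaled to one, and $d\to\infty$.

Two covariance functions whose derivatives at the typical distance first differ at order $k$ can be told apart if and only if $n/d^{k/2}\to\infty$. Between consecutive thresholds, the minimax risk at a lag $h$ converges to an explicit best-approximation error. If $n$ grows faster than every power of $d$ and $\log n=d^{o(1)}$, this risk is
$$
\max\left\{\left|\frac{1-h^2}{1+h^2}\right|^{2\log n/\log d},\ d^{-1/2}\right\}^{1+o(1)}.
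$$
For $d\le n\le\exp(d^{1/12})$, the minimax $L_2$ risk on a bounded range of lags has order $(\log d/\log n)^{1/4}$. Nonparametric maximum likelihood attains both rates without tuning.

For $n=d^{\kappa+o(1)}$, no estimator of the covariance function is consistent. Nevertheless, kriging at a new random site with the maximum likelihood estimate is asymptotically optimal, provided that $2\kappa$ is not an integer and the mixing measure has infinite support.

## 1 Introduction

A Gaussian field observed at scattered sites is the basic model of geostatistics. The same model serves in computer experiments and machine learning, where a site is a vector of $d$ inputs and $d$ can be large. The field $Y(\mathbf s)$ is isotropic if $\operatorname{Cov}\{Y(\mathbf s),Y(\mathbf s')\}=C(\|\mathbf s-\mathbf s'\|)$. By Schoenberg (1938), a continuous function with $C(0)=1$ is a valid covariance in every dimension exactly when
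$$
C(h)=\int_{[0,\infty)}e^{-th^2}\,dF(t) \tag{1}
$$
for a probability measure $F$. The unknown is then a function of one variable whatever $d$ is, so one may hope to estimate it at a rate free of $d$.

Several nonparametric estimators rest on mixture representations. Huang et al. (2011) and Choi et al. (2013) fitted splines by least squares. Wang and Ghosh (2023), whose paper is our starting point, maximized the Gaussian likelihood over a Bernstein sieve for (1). They proposed the method for every $d$ and studied its consistency on increasing domains. Siriwardana et al. (2026) proved existence and finite support of a nonparametric maximum likelihood estimator.

On bounded domains, Zhang (2004) and Anderes (2010) showed that the estimable Matérn parameters depend on $d$. Castruccio (2026) and Qaqish et al. (2026) obtained sharp likelihood asymptotics for parametric families. All these asymptotic results keep $d$ fixed.

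When $d$ grows, the distances between random sites concentrate in a window of relative width $d^{-1/2}$. The effect on a *given* kernel is well understood. Kernel matrices linearize for $n\asymp d$ (El Karoui 2010). Kernel regression with $n\asymp d^\kappa$ fits only polynomials of bounded degree (Ghorbani et al. 2021; Donhauser et al. 2021). On the estimation side, the strength of a linear signal can be estimated once $n\gg\sqrt d$ (Dicker 2014; Kong and Valiant 2018). We know of no minimax rate for an unknown isotropic covariance function in this regime, and no guarantee for its likelihood estimator.

We provide both. The data reveal the first $2\log n/\log d$ derivatives of $C$ at the typical distance, and everything else must be extrapolated. Each further factor $\sqrt d$ in the sample size yields one more derivative. To leading order, this multiplies the error at lag $h$ by $|1-h^2|/(1+h^2)$, until the error reaches about $d^{-1/2}$. Hence consistent estimation is possible if and only if $n$ grows faster than every power of $d$. Even a family with $r$ parameters needs $n\gg d^{(r-1)/2}$. The likelihood attains the optimal rates although it uses only the distances and is not told how many derivatives to trust.

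The proofs draw on several earlier ideas.

- Our quadratic statistics are higher-degree versions of those of Dicker (2014) and Kong and Valiant (2018).
- The extrapolation is related to the unseen-species estimators of Good and Toulmin (1956) and Efron and Thisted (1976). Brown and Grabovsky (2024) study deterministic extrapolation of completely monotone functions from a fixed interval.
- The duality between approximation and two-point lower bounds is that of Donoho and Liu (1991), Lepski et al. (1999) and Polyanskiy and Wu (2019).
- The passage from entropy bounds to likelihood ratios follows the pattern of Wong and Shen (1995).

Section 2 describes the model and its approximation theory. Section 3 defines the estimators and states the main theorems. Section 4 concludes. All proofs are in the Appendix.

## 2 Isotropic Covariance Functions near the Typical Distance

Let $\mathcal C$ be the class of nonconstant functions (1). The class is invariant under rescaling of $h$, so there is no loss in taking the typical distance to be one. Define
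$$
p_j(C)=\int e^{-t}\frac{t^j}{j!}\,dF(t),\qquad j\ge0 .
$$
These numbers are nonnegative and sum to one, and
$$
C(h)=\sum_{j\ge0}p_j(C)(1-h^2)^j,\qquad 0\le h^2\le2. \tag{2}
$$
Thus $p_0,\dots,p_K$ carry the same information as $C(1),C'(1),\dots,C^{(K)}(1)$. By analyticity the whole sequence determines $C$.

The Bernstein sieve $\mathcal R_m\subset\mathcal C$ of Wang and Ghosh (2023) consists of the convex combinations of
$$
A_{k,m}(h)=\prod_{j=k}^m\Big(1+\frac{h^2}{j}\Big)^{-1}=E\,V_k^{h^2},\qquad V_k\sim\mathrm{Beta}(k,m-k+1),\quad 1\le k\le m.
$$

### 2.1 Approximation Theory

How well $p_0,\dots,p_K$ determine $C(h)$ is measured by
$$
\mathcal E_K(h)=\inf_{b_*,\,Q}\ \sup_{t\ge0}\big|e^{-th^2}-b_*-e^{-t}Q(t)\big|,\qquad Q(t)=\sum_{j=0}^Kb_j\frac{t^j}{j!},
$$
where $b_*,b_0,\dots,b_K$ are real. Put
$$
\theta=\theta(h)=\frac{|1-h^2|}{1+h^2}.
$$

**Theorem 2.1 (Approximation).** *Let $h>0$ and $K\ge0$.*

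1. *There is a $Q$ with $|b_j|\le\{2/(1-\theta)\}^{j+1}$ and*
$$\sup_{t\ge0}|e^{-th^2}-e^{-t}Q(t)|\le\theta^{K+1}/\min(1,h^2).$$
*If $h\le1$, the choice $b_j=(1-h^2)^j$ gives error at most $(1-h^2)^{K+1}$.*

2. *For every integer $k\ge1$ and every $a>0$, there is a signed measure $\nu_{k,a}$ on $(0,\infty)$, of total variation at most $2$, with*
$$
\int e^{-tq}\,d\nu_{k,a}(t)=\frac1{\sqrt{1+ka}}\,\frac{aq}{(q+a)^2}\Big(\frac{q-1}{q+1}\Big)^k,\qquad q\ge0 .
$$
*It annihilates the constants and the functions $t^je^{-t}$ with $j<k$.*

3. *Consequently,*
$$
\frac{\theta^{K+1}}{8\sqrt{1+(K+1)h^2}}\le\mathcal E_K(h)\le\frac{\theta^{K+1}}{\min(1,h^2)}.
$$

## 3 Moment and Maximum Likelihood Estimation Methods

We observe sites $\mathbf s_1,\dots,\mathbf s_n\in\mathbb R^d$ and the vector $\mathbf Y$ with entries $Y_i=Y(\mathbf s_i)$. Write $\mathbf x_i=\sqrt{2d}\,\mathbf s_i$. For $S\subset\{1,\dots,d\}$, let $\mathbf x^S$ be the product of the coordinates of $\mathbf x$ in $S$. Set
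$$
W_j(\mathbf x,\mathbf y)=\sum_{|S|=j}\mathbf x^S\mathbf y^S,\qquad \omega_j=\frac{d^j}{j!\binom dj},
$$
and define
$$
\hat p_0=1-\frac1{2n(n-1)}\sum_{i\ne i'}(Y_i-Y_{i'})^2,\qquad
\hat p_j=\frac{\omega_j}{n(n-1)}\sum_{i\ne i'}W_j(\mathbf x_i,\mathbf x_{i'})Y_iY_{i'}\quad(j\ge1).
$$
An approximant $(b_*,Q)$ from Section 2.1 gives the *moment estimator*
$$
T=b_*+\sum_{j=0}^Kb_j\hat p_j . \tag{3}
$$
Since $W_j$ is an elementary symmetric polynomial in the coordinate products, $T$ can be computed in $O\{n^2d(K+1)\}$ operations.

For $C'\in\mathcal C$, let $\Sigma_{C'}$ be the covariance matrix at the sites. Up to a constant, the log-likelihood is
$$
\ell(C')=-\tfrac12\log\det\Sigma_{C'}-\tfrac12\mathbf Y^T\Sigma_{C'}^{-1}\mathbf Y .
$$
With $C$ the true covariance, put
$$
\mathcal L=\{C'\in\mathcal C:\ \ell(C')\ge\ell(C)-1\},
$$
and take $\mathcal L=\mathcal C$ if two sites coincide. Every estimator that maximizes $\ell$ over $\mathcal C$ to within one lies in $\mathcal L$. We bound the errors of all members of $\mathcal L$ at once. Expectations and probabilities involving $\mathcal L$ may be read as outer ones.

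### 3.1 Asymptotic Theory

Throughout, $d\to\infty$ and $n=n(d)\ge2$. We use the following assumptions.

- **D1.** The $nd$ coordinates of $\mathbf x_1,\dots,\mathbf x_n$ are i.i.d. from a fixed sub-Gaussian law with mean zero and variance one.
- **D2.** The field $Y$ is Gaussian and independent of the sites, with mean zero and covariance $C\in\mathcal C$.
- **D3.** $\log n\le d^{1/12}$.

Assumption D1 covers uniform sampling of a cube, Gaussian inputs and random two-level designs. It gives $E\|\mathbf s_1-\mathbf s_2\|^2=1$. We assume D1 and D2 everywhere, and D3 only where stated. We assume neither a nugget nor any bound on the eigenvalues of $\Sigma_C$. Let $P_C$ be the joint law of the sites and $\mathbf Y$.

**Theorem 3.1 (Distinguishability).** *Fix $C_0\ne C_1$ in $\mathcal C$, and let $k$ be the first index with $p_k(C_0)\ne p_k(C_1)$. There are tests of $C_0$ against $C_1$ with both error probabilities tending to zero if and only if $n/d^{k/2}\to\infty$. If $n/d^{k/2}\to0$, the total variation distance between $P_{C_0}$ and $P_{C_1}$ tends to zero.*

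**Corollary 3.2 (Parametric families).** *Let a subfamily of $\mathcal C$ be indexed injectively by a nonempty open subset of $\mathbb R^r$, with each $C(h)$ continuous in the parameter. Consistent estimation of the parameter requires $n/d^{(r-1)/2}\to\infty$. For fixed $m\ge2$, the weights in $\mathcal R_m$ are consistently estimable if and only if $n/d^{(m-2)/2}\to\infty$.*

**Remark 1.** Under D1, the common choice $n=10d$ (Loeppky et al. 2009) allows consistent estimation of $C(1)$ and $C'(1)$. It does not allow consistent estimation in any such family with three parameters.

For a fixed $H\ge1$, let $\|\cdot\|_2$ be the $L_2$ norm on $[0,H]$. With infima taken over all estimators, define
$$
R_{n,d}(h)=\inf_{\hat C}\sup_{C\in\mathcal C}E_C|\hat C(h)-C(h)|,\qquad
R^{(2)}_{n,d}=\inf_{\hat C}\sup_{C\in\mathcal C}E_C\|\hat C-C\|_2 .
$$

**Theorem 3.3 (Minimax risk).** *Fix $h>0$.*

1. *If $n/d^{K/2}\to\infty$ and $n/d^{(K+1)/2}\to0$ for a fixed integer $K\ge0$, then*
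$$R_{n,d}(h)\to\mathcal E_K(h).$$

2. *If $\log n/\log d\to\infty$ and $\log n=d^{o(1)}$, then*
$$
R_{n,d}(h)=\max\big\{\theta(h)^{2\log n/\log d},\,d^{-1/2}\big\}^{1+o(1)}. \tag{4}
$$

3. *If $n\ge d$ and D3 holds, then*
$$
R^{(2)}_{n,d}\asymp\Big(\frac{\log d}{\log n}\Big)^{1/4}. \tag{5}
$$

*In particular, for $h\ne1$, $R_{n,d}(h)\to0$ if and only if $\log n/\log d\to\infty$.*

**Remark 2.** The slow rates are caused by the design. At the $N\le d+1$ vertices of a regular simplex of side $h$, the sample variance estimates $1-C(h)$ with error $O(N^{-1/2})$. Theorem 3.3 thus supports, in high dimension, the advice of Zhang et al. (2021) to choose designs by their distribution of pairwise distances.

**Theorem 3.4 (Maximum likelihood).**

1. *Under the conditions of Theorem 3.3(2), $\sup_CE_C\sup_{C'\in\mathcal L}|C'(h)-C(h)|$ is at most the right side of (4).*
2. *Under the conditions of Theorem 3.3(3), $\sup_CE_C\sup_{C'\in\mathcal L}\|C'-C\|_2$ is at most a constant times the right side of (5).*
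3. *If $n=d^{\kappa+o(1)}$ with $\kappa>0$ and $2\kappa\notin\mathbb N$, the quantity in part 1 is at most $2\mathcal E_{\lfloor2\kappa\rfloor}(h)+o(1)$.*
4. *Under D3, for fixed $C$ and $m\ge(nd)^9$, the maximizer of $\ell$ over $\mathcal R_m$ belongs to $\mathcal L$ with probability tending to one.*

For polynomial sample sizes the covariance function cannot be recovered. The next result shows that the missing part is irrelevant for prediction. Let $\mathbf s_0$ be a further independent site with the same law. Let $\hat Y_{C'}$ be the kriging predictor of $Y(\mathbf s_0)$ computed from $C'$, and let $v_{C'}$ be the corresponding kriging variance.

**Theorem 3.5 (Plug-in kriging).** *Let $n=d^{\kappa+o(1)}$ with $\kappa>0$ and $2\kappa\notin\mathbb N$. Fix $C\in\mathcal C$ whose measure $F$ has infinite support. Then, in probability,*
$$
\sup_{C'\in\mathcal L}\frac{|\hat Y_{C'}-\hat Y_C|}{\sqrt{v_C}}\to0,\qquad
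\sup_{C'\in\mathcal L}\Big|\frac{v_{C'}}{v_C}-1\Big|\to0 .
$$

The support condition holds for the Matérn and Cauchy families and for all members of $\mathcal R_m$. The same observations are used for estimation and prediction.

## 4 Conclusion

A covariance model valid in every dimension does not have dimension-free estimation error. At random sites with i.i.d. sub-Gaussian coordinates, one realization reveals about $2\log n/\log d$ derivatives at the typical distance. This count determines the minimax risk, until a floor near $d^{-1/2}$ is reached. It also determines how many Bernstein weights can be estimated. Maximum likelihood attains the rates (4) and (5).

The results have limits. The mean and variance are taken as known, although the lower bounds hold a fortiori when they are not. We have not found the limiting risk at the thresholds $n\asymp d^{k/2}$, and the rates do not cover sample sizes exponential in $d$. The sieve order in Theorem 3.4(4) is a crude sufficient bound. Upper bounds for dependent coordinates and for replicated fields remain open.

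## Appendix A: Proof of Main Results

The letters $A$ and $c$ denote positive constants that may change from line to line. They may depend on the coordinate law and on quantities declared fixed, but not on $n$ or $d$. We take $d$ sufficiently large throughout.

We write $\preceq$ for the positive semidefinite order and $\circ$ for the entrywise product. By Schur's theorem, entrywise multiplication by a positive semidefinite matrix preserves $\preceq$.

### A.1 Proof of Theorem 2.1

*Part 1.* Let $w=(h^2-1)/(h^2+1)$, so that $|w|=\theta$. The Laguerre polynomials $L_k(x)=\sum_j\binom kj(-x)^j/j!$ satisfy
$$
\sum_kw^kL_k(x)=(1-w)^{-1}e^{-xw/(1-w)},\qquad |L_k(x)|\le e^{x/2}\quad(x\ge0);
$$
see Szegő (1975, (5.1.9) and (7.21.3)). Hence
$$e^{-th^2}=(1-w)\sum_kw^ke^{-t}L_k(2t).$$
Take $Q(t)=(1-w)\sum_{k\le K}w^kL_k(2t)$. Its error is at most $(1-w)\theta^{K+1}/(1-\theta)=\theta^{K+1}/\min(1,h^2)$. Its coefficients satisfy
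$$
|b_j|\le(1-w)2^j\sum_k\binom kj\theta^k=\frac{(1-w)(2\theta)^j}{(1-\theta)^{j+1}}\le\Big(\frac2{1-\theta}\Big)^{j+1}.
$$
For the second choice, the error is $\sum_{j>K}(1-h^2)^je^{-t}t^j/j!\le(1-h^2)^{K+1}$.

*Part 2.* The rational function
$$\Delta(z)=\frac{az}{(z+a)^2}\Big(\frac{z-1}{z+1}\Big)^k$$
vanishes at infinity and has only negative poles. It is therefore the Laplace transform of a real, exponentially decaying function $f$. For real $y$,
$$
|\Delta(iy)|\le\frac a{\sqrt{a^2+y^2}},\qquad|\Delta'(iy)|\le\frac{1+2ka}{\sqrt{a^2+y^2}}.
$$
Plancherel's theorem gives $\int f^2\le a/2$ and $\int t^2f^2\le(1+2ka)^2/(2a)$. With $M=(1+2ka)/a$, the Cauchy–Schwarz inequality gives
$$
\Big(\int|f|\Big)^2\le\frac{\pi M}2\int\Big(1+\frac{t^2}{M^2}\Big)f^2\,dt\le\frac\pi2(1+2ka)\le4(1+ka).
$$
Put $d\nu_{k,a}=f\,dt/\sqrt{1+ka}$. The annihilation properties follow from the zeros of $\Delta$ at $0$ and $1$.

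*Part 3.* The upper bound is part 1. For the lower bound, integrate any approximation error against $\nu_{K+1,h^2}$. ∎

### A.2 Preliminary Results on the Design

For $0\le i,i'\le n$, put
$$
u_i=\|\mathbf s_i\|^2-\tfrac12,\qquad G_{ii'}=2\,\mathbf s_i^T\mathbf s_{i'},\qquad q_{ii'}=\|\mathbf s_i-\mathbf s_{i'}\|^2=1+u_i+u_{i'}-G_{ii'}.
$$
The matrix statements in this subsection hold with or without the index $0$. Let $\Gamma_t=(e^{-tq_{ii'}})$ and $\mathbf v_t=(e^{-tu_i})_i$. Then $\Sigma_C=\int\Gamma_t\,dF(t)$, and
$$
\Gamma_t=\sum_{k\ge0}e^{-t}\frac{t^k}{k!}\,(\mathbf v_t\mathbf v_t^T)\circ G^{\circ k}. \tag{6}
$$
Each term is positive semidefinite, and the $k$th has rank at most $d^k$. Define
$$
\Lambda=\log(nd),\qquad\varepsilon=A_0\sqrt{\Lambda/d},\qquad k_0=\Big\lceil\frac{4\log(8n)}{\log d}\Big\rceil,\qquad t_*=4\Lambda,\qquad g(C)=1-C(1).
$$
Let $\Omega$ be the event that all $|u_i|$ and all off-diagonal $|G_{ii'}|$ are at most $\varepsilon$.

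**Lemma A.1.** *Assume D3, and let the constant $A_0$ be large enough. Then $P(\Omega^c)\le e^{-\Lambda}$, and $E|q_{12}-1|^{2k}\le(Ak/d)^k$ for $1\le k\le d$. On $\Omega$, we have $|q_{ii'}-1|\le3\varepsilon\le1/2$ for $i\ne i'$, and*
$$
\|\Gamma_{t_*}-I\|_F\le e^{-\Lambda},\qquad\Sigma_C\succeq c\,\frac{g(C)^{k_0}}{k_0!}\,I\quad\text{for all }C\in\mathcal C. \tag{7}
$$

*Proof.* For $i\ne i'$, each of $u_i$, $G_{ii'}$ and $q_{ii'}-1$ is an average of $d$ independent centered sub-exponential variables. By Bernstein's inequality (Vershynin 2018, Section 2.8), each exceeds $x$ in absolute value with probability at most $2e^{-cd\min(x^2,x)}$. A union bound and an integration give the first two claims.

On $\Omega$, the off-diagonal entries of $\Gamma_{t_*}$ are at most $e^{-2\Lambda}$. This gives the first bound in (7).

By D3, $\varepsilon\le d^{-1/4}$ and $k_0\varepsilon\to0$. The diagonal entries of $G^{\circ k_0}$ are therefore at least $3/4$. Its absolute off-diagonal row sums are at most $n\varepsilon^{k_0}\le1/8$. Keeping only the term $k_0$ in (6) gives $\Gamma_t\succeq c\,t^{k_0}I/k_0!$ for $t\le1$. For $t>1$, we have $\Gamma_t=\Gamma_1\circ\Gamma_{t-1}\succeq cI/k_0!$. Finally, Jensen's inequality gives $\int\min(t,1)^{k_0}dF\ge g(C)^{k_0}$. ∎

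In particular, $\Sigma_C\succeq cI$ on $\Omega$ when $C$ is fixed and $n$ is at most a power of $d$.

We use two standard bounds for centered Gaussian laws with covariances $\Sigma_0$ and $\Sigma_1$:
$$
\mathrm{TV}\le2\big\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\big\|_F,\qquad
\mathrm{KL}\le\frac{\|\Sigma_1-\Sigma_0\|_F^2}{2\lambda^2}\ \text{ if }\Sigma_0,\Sigma_1\succeq\lambda I. \tag{8}
$$
The first follows from Pinsker's inequality and $x-\log(1+x)\le x^2$ for $|x|\le1/2$. The second holds because the symmetrized divergence equals $\frac12\operatorname{tr}(\Sigma_0^{-1}D\Sigma_1^{-1}D)$, where $D=\Sigma_1-\Sigma_0$.

### A.3 Error of the Moment Estimator

Fix $B\ge1$. Call $(\varphi,b_*,Q)$ *admissible with error* $\zeta\le B$ if

- $\varphi$ is bounded by $B$ and $B$-Lipschitz on $[0,\infty)$;
- $K\le d^{1/12}$, $|b_*|\le B$ and $|b_j|\le B^{j+1}$;
- $\sup_{t\ge0}|\varphi(t)-b_*-e^{-t}Q(t)|\le\zeta$.

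Write $\Phi(C)=\int\varphi\,dF$.

**Lemma A.2.** *For an admissible triple, uniformly in $C\in\mathcal C$ and $n\ge2$, the estimator (3) satisfies*
$$
|E_CT-\Phi(C)|\le\zeta+Ad^{-1/2},\qquad
(\operatorname{Var}_CT)^{1/2}\le Ad^{-1/2}+AB^K\Big(n^{-1/2}+\frac{d^{K/2}}n\Big).
$$

*Proof.* Let $x,y$ be independent coordinates. Put $Z=e^{-t(x-y)^2/(2d)}$ and
$$
\alpha=EZ,\qquad\beta=E(xyZ),\qquad\gamma=E(xZ),\qquad\bar t=\min(t,d).
$$
Positive definiteness of the Gaussian kernel gives $\beta\ge0$. Taylor's formula gives
$$\alpha=1-t/d+O(t^2/d^2),\qquad\beta=t/d+O(t^2/d^2),\qquad\gamma=O(t/d).$$
Since $\alpha$ decreases in $t$ and $\beta,|\gamma|\le1$, it follows that
$$
\alpha\le e^{-c\bar t/d},\qquad\beta,|\gamma|\le A\bar t/d\qquad\text{for all }t\ge0. \tag{9}
$$

*Bias.* The kernel $e^{-t\|\mathbf s-\mathbf s'\|^2}$ is a product over coordinates. Hence $E\hat p_j=\int\alpha^d\psi^j/j!\,dF$ for all $j\ge0$, where $\psi=d\beta/\alpha\ge0$. Thus
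$$
ET=b_*+\int\alpha^dQ(\psi)\,dF .
$$
For $t\le d^{1/4}$, we have $\psi=t+O(d^{-1/2})$ and $\alpha^d=e^{-\psi}\{1+O(d^{-1/2})\}$. Also $|e^{-\psi}Q(\psi)|\le3B$. The approximation bound at the point $\psi$ and the Lipschitz property then give
$$
|b_*+\alpha^dQ(\psi)-\varphi(t)|\le\zeta+Ad^{-1/2}.
$$
For $t>d^{1/4}$, both $\alpha^d|Q(\psi)|$ and $e^{-t}|Q(t)|$ are at most $(Ad)^{K+1}e^{-cd^{1/4}}\le d^{-1}$. This follows from (9) and from $t^j/j!\le2^je^{t/2}$. So the same inequality holds there.

*Variance.* Take a measurable version of $Y$, and regard it as a Gaussian element of $L^2(\mu)$, where $\mu$ is the law of $\mathbf x_1$. Let $\mathcal T=\int\mathcal T_t\,dF$ be its covariance operator. The monomials $\mathbf x^S$ are orthonormal, so the $W_j$ are kernels of mutually orthogonal projections $\Pi_j$. Also $\omega_j\le2$.

We first bound $E\operatorname{Var}(T\mid Y)$. Let $W=\sum_{j=1}^Kb_j\omega_jW_j$. Given $Y$, the sum $\sum_{j\ge1}b_j\hat p_j$ is a U-statistic with kernel $W(\mathbf x,\mathbf y)Y(\mathbf x)Y(\mathbf y)$. Centered jointly Gaussian variables satisfy $EU^2V^2\le3EU^2EV^2$. Hoeffding's variance formula therefore bounds the expected conditional variance of this sum by
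$$
\frac{12}n\,E\|WY\|_{L^2(\mu)}^2+\frac6{n(n-1)}\,EW(\mathbf x_1,\mathbf x_2)^2\le AB^{2K}\Big(\frac1n+\frac{d^K}{n^2}\Big).
$$
The same formula gives $E\operatorname{Var}(\hat p_0\mid Y)\le A/n$.

Next, $E(\hat p_j\mid Y)=\omega_j\langle Y,\Pi_jY\rangle$ for $j\ge1$. Its standard deviation is $\sqrt2\,\omega_j\|\Pi_j\mathcal T\Pi_j\|_{HS}$. If $|S|=|S'|=j$ and $|S\cap S'|=j-l$, then
$$\langle\mathbf x^S,\mathcal T_t\mathbf x^{S'}\rangle=\beta^{j-l}\gamma^{2l}\alpha^{d-j-l}.$$
There are at most $d^j\binom jld^l$ such pairs. By (9),
$$
\|\Pi_j\mathcal T_t\Pi_j\|_{HS}\le d^{j/2}\alpha^{d-2j}(\beta^2+d\gamma^4)^{j/2}
\le\Big\{\frac{A(1+\bar t)^2}{\sqrt d}\Big\}^je^{-c\bar t}\le\Big(\frac{Aj^2}{\sqrt d}\Big)^j.
$$
The triangle inequality extends this bound to $\mathcal T$. Since $j^2\le d^{1/6}$,
$$\sum_{j=1}^KB^{j+1}(Aj^2/\sqrt d)^j\le Ad^{-1/2}.$$

Finally, $E(\hat p_0\mid Y)=1-\langle Y,(I-\Pi_0)Y\rangle$. Centering removes constant kernels, and $|C(\sqrt q)-C(1)|\le2|q-1|$ for all $q\ge0$. So the variance of this term is
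$$
2\|(I-\Pi_0)\mathcal T(I-\Pi_0)\|_{HS}^2\le2E\{C(\sqrt{q_{12}})-C(1)\}^2\le8\operatorname{Var}(q_{12})\le A/d .
$$
Adding the standard deviations completes the proof. ∎

### A.4 Indistinguishable Pairs

**Lemma A.3.** *Assume D3. Let $0<\delta<1$ and $1\le k\le d$. Let $\nu$ be a signed measure on $[0,\infty]$, of total variation at most $2$, that annihilates the constants and $t^je^{-t}$ for $j<k$. Then there are $C_\pm\in\mathcal C$ with*
$$
C_+(h)-C_-(h)=(1-\delta)\Big\{\int_{[0,\infty)}e^{-th^2}d\nu+\nu(\{\infty\})e^{-t_*h^2}\Big\}
$$
*and*
$$
\mathrm{TV}(P_{C_+},P_{C_-})\le A\delta^{-1}\big\{e^{-\Lambda}+n(Ak/d)^{k/2}\big\}.
$$

*Proof.* The positive and negative parts $\nu^\pm$ have equal mass, which is at most one. Let $F_\pm$ be the restriction of $(1-\delta)\nu^\pm$ to $[0,\infty)$, completed to a probability measure by an atom at $t_*$. This gives the stated difference.

The added atom has mass at least $\delta$, so $\Sigma_{C_\pm}\succeq\delta I/2$ on $\Omega$. Expanding as in (2) gives
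$$
\Big|\int_{[0,\infty)}e^{-tq}d\nu\Big|\le2|1-q|^k\qquad\text{for }|1-q|\le1.
$$
The two matrices have equal diagonals. Hence Lemma A.1 gives
$$E\big(\|\Sigma_{C_+}-\Sigma_{C_-}\|_F1_\Omega\big)\le e^{-\Lambda}+2n(Ak/d)^{k/2}.$$
Apply (8) conditionally on the sites. ∎

The next lemma produces the term $d^{-1/2}$ in (4). Its two covariance matrices need not be close in Frobenius norm, so we compare them degree by degree.

**Lemma A.4.** *Assume D3 and $\log n/\log d\to\infty$. Put $J=2k_0$ and $\tau=d^{-1/2}J^{-5}$. There are $C_0,C_1\in\mathcal C$ with*
$$C_0(h)-C_1(h)=\tfrac13(1-e^{-\tau h^2}),\qquad\mathrm{TV}(P_{C_0},P_{C_1})\to0.$$

*Proof.* Choose $t_0,\dots,t_J\in[J^{-2},1]$ to maximize the absolute Vandermonde determinant. Their Lagrange polynomials $\lambda_l$ are then bounded by one on that interval. Chebyshev's growth inequality gives $|\lambda_l|\le\{(J+1)/(J-1)\}^J\le9$ on $[0,1]$. Markov's inequality for polynomials gives $|\lambda_l'|\le18J^2$ there.

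Let $F_0$ put mass $1/3$ at $0$, mass $1/3$ at $t_*$, and mass $1/\{3(J+1)\}$ at each $t_l$. Obtain $F_1$ by moving the atom at $0$ to $\tau$. Write $\Sigma_0,\Sigma_1$ for the two covariance matrices. On $\Omega$,
$$
\Sigma_1-\Sigma_0=\tfrac13(\Gamma_\tau-\mathbf 1\mathbf 1^T),\qquad
\Sigma_0\succeq\tfrac13\mathbf 1\mathbf 1^T+\tfrac16I+\frac1{3(J+1)}\sum_l\Gamma_{t_l}.
$$
The error in interpolating $t\mapsto e^{-tu_i}$ is at most $e\,\varepsilon^{J+1}$ on $[0,1]$, and $\varepsilon^J\le(8n)^{-2}$. Therefore
$$
\mathbf v_t=\sum_l\lambda_l(t)\mathbf v_{t_l}+\mathbf z_t,\qquad\|\mathbf z_t\|\le1/n\qquad(0\le t\le1). \tag{10}
$$

Let $M_k$ be the $k$th term of (6) at $t=\tau$. By (10) and the Cauchy–Schwarz inequality,
$$\mathbf v_\tau\mathbf v_\tau^T\preceq AJ\Big(\sum_l\mathbf v_{t_l}\mathbf v_{t_l}^T+\mathbf z_\tau\mathbf z_\tau^T\Big).$$
Multiply entrywise by $e^{-\tau}\tau^kG^{\circ k}/k!$. We have $\tau/t_l\le\tau J^2$, and $(\mathbf z_\tau\mathbf z_\tau^T)\circ G^{\circ k}/k!$ has trace at most $2$. Using (6) at each $t_l$, we obtain
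$$
0\preceq M_k\preceq AJ(\tau J^2)^k\Big(\sum_l\Gamma_{t_l}+I\Big)\preceq AJ^2(\tau J^2)^k\,\Sigma_0 .
$$
Since $M_k$ has rank at most $d^k$,
$$
\sum_{k\ge1}\|\Sigma_0^{-1/2}M_k\Sigma_0^{-1/2}\|_F\le AJ^2\sum_{k\ge1}(\tau J^2\sqrt d)^k\le A/J\to0 .
$$

It remains to treat $M_0-\mathbf 1\mathbf 1^T$. This equals $\mathbf w\mathbf 1^T+\mathbf 1\mathbf w^T+\mathbf w\mathbf w^T$, where $\mathbf w=e^{-\tau/2}\mathbf v_\tau-\mathbf v_0$. By (10), $\mathbf w$ is a combination of the $\mathbf v_{t_l}$ with coefficients $O(\tau J^2)$, plus a vector of norm at most $2/n$. Moreover $\mathbf v_{t_l}\mathbf v_{t_l}^T\preceq e\,\Gamma_{t_l}\preceq AJ\Sigma_0$. Thus
$$\|\Sigma_0^{-1/2}\mathbf w\|\le A(\tau J^{7/2}+1/n)\to0,\qquad\|\Sigma_0^{-1/2}\mathbf 1\|\le\sqrt3.$$
Now apply (8). ∎

### A.5 Proof of Theorem 3.1 and Corollary 3.2

Apply Lemma A.2 with $\varphi(t)=e^{-t}t^k/k!$, $K=k$ and $\zeta=0$. It shows that $\hat p_k$ is consistent when $n/d^{k/2}\to\infty$, which gives the tests.

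Conversely, suppose that $n\le Ad^{k/2}$ along a subsequence. By (2) and Lemma A.1,
$$
E\big(\|\Sigma_{C_0}-\Sigma_{C_1}\|_F^21_\Omega\big)\le An^2d^{-k},
$$
and both matrices dominate $cI$ on $\Omega$. By (8) and Markov's inequality, the conditional Kullback–Leibler divergence is bounded with probability at least $1/2$. The inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ then rules out consistent tests. If $n^2d^{-k}\to0$, the first bound in (8) gives $\mathrm{TV}\to0$.

For the corollary, pointwise convergence in $\mathcal C$ implies weak convergence of the measures $F$. Hence $(p_0,\dots,p_{r-2})$ is a continuous map from an open subset of $\mathbb R^r$ to $\mathbb R^{r-1}$. By the Borsuk–Ulam theorem it is not injective. So some pair of distinct members has $k\ge r-1$, and Theorem 3.1 gives necessity. For $\mathcal R_m$, take $r=m-1$.

For sufficiency, the difference of two members of $\mathcal R_m$ is $N(h^2)/\prod_{j\le m}(j+h^2)$, where $N$ has degree at most $m-1$ and $N(0)=0$. If $p_0,\dots,p_{m-2}$ agree, then $N$ also has a zero of order $m-1$ at $1$, so $N=0$. The $A_{k,m}$ have distinct orders of decay, so the weights agree. The weights are therefore an affine function of $(p_0,\dots,p_{m-2})$, which is consistently estimable. ∎

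### A.6 Proof of Theorem 3.3

We use Le Cam's two-point bound. If the targets under two laws are a distance $D$ apart, the minimax risk is at least $D(1-\mathrm{TV})/2$.

*Part 1.* Apply Lemma A.2 with $\varphi(t)=e^{-th^2}$ and a fixed, nearly best approximant. This gives $\limsup R_{n,d}(h)\le\mathcal E_K(h)$.

For the lower bound, apply the Hahn–Banach theorem in the space of continuous functions on $[0,\infty]$. It provides a measure $\nu$ as in Lemma A.3, with $k=K+1$ and $\int_{[0,\infty)}e^{-th^2}d\nu=2\mathcal E_K(h)$. The resulting pair has $\mathrm{TV}\to0$, so
$$\liminf R_{n,d}(h)\ge(1-\delta)\mathcal E_K(h).$$
Let $\delta\to0$.

*Part 2.* Write $\kappa=\log n/\log d$ and fix $0<\eta<1$.

For the upper bound, use the Laguerre approximant of Theorem 2.1 with $K=\lfloor(2-\eta)\kappa\rfloor$. Then $B^K=n^{o(1)}$ and $d^{K/2}/n\le n^{-\eta/2}$. Since $n$ exceeds every power of $d$, Lemma A.2 gives
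$$R_{n,d}(h)\le A(\theta^{K+1}+d^{-1/2}).$$

For the lower bound, use Lemma A.3 with $\delta=1/2$, $k=\lceil(2+\eta)\kappa\rceil$ and $\nu=\nu_{k,h^2}$. Here $k=d^{o(1)}$, so $n(Ak/d)^{k/2}\to0$. Thus $R_{n,d}(h)\ge c\,\theta^k/\sqrt k$. Lemma A.4 also gives
$$R_{n,d}(h)\ge cd^{-1/2}J^{-5}=d^{-1/2-o(1)}.$$
Take logarithms and let $\eta\to0$.

*Part 3.* Put $K=\lfloor\log n/\log d\rfloor\ge1$. Use $b_j=(1-h^2)^j$ for $h\le1$, and the Laguerre approximant for $1<h\le H$. A single constant $B$ serves for all these lags. The approximation errors satisfy
$$
\int_0^H\zeta(h)^2dh\le\int_0^1(1-h^2)^{2K+2}dh+H\theta(H)^{2K+2}\le AK^{-1/2}.
$$
The other terms in Lemma A.2 are $O(d^{-1/2}+n^{-1/2+o(1)})$, which is $O(K^{-1/4})$. This proves the upper bound.

For the lower bound, take $k=\lceil4\log n/\log d\rceil\ge4$, $\delta=1/2$ and $\nu=\nu_{k,1/k}$. By D3, $Ak/d\le d^{-3/4}$. Hence $n(Ak/d)^{k/2}\le n^{-1/2}$, and $\mathrm{TV}\to0$. Theorem 2.1(2) gives $|C_+(h)-C_-(h)|\ge c$ for $1/k\le h^2\le2/k$. Therefore $\|C_+-C_-\|_2\ge ck^{-1/4}$.

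*Last assertion.* The risk is nonincreasing in $n$. Compare $n$ with $\lceil d^{K/2+1/4}\rceil$ and use part 1. For $h\ne1$, Theorem 2.1(3) shows that $\mathcal E_K(h)$ is positive for every $K$ and tends to zero. ∎

### A.7 Proof of Theorem 3.4

**Lemma A.5.** *Assume D3, and $n\ge d^a$ for a fixed $a>0$. For any admissible triple and any $C\in\mathcal C$, with probability at least $1-4e^{-\Lambda}$,*
$$
\sup_{C'\in\mathcal L}|\Phi(C')-\Phi(C)|\le2\zeta+A\Lambda^5d^{-1/2}+A\Lambda^{10}B^K\Big(n^{-1/2}+\frac{d^{K/2}}n\Big). \tag{11}
$$

*Proof. Step 1: an estimator with exponentially small failure probability.* Form $N=\lceil\Lambda^5\rceil$ disjoint blocks of $\lfloor n/N\rfloor$ sites. Compute (3) on each block, and let $\tilde T$ be the median of the results. Let $\sigma$ be the standard deviation bound of Lemma A.2 for one block.

Fix any $C'\in\mathcal C$ and work under $P_{C'}$. Call a block good if its statistic $T$ satisfies
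$$
\{E(T\mid\text{sites})-ET\}^2+\operatorname{Var}(T\mid\text{sites})\le16\sigma^2 .
$$
This event has probability at least $15/16$ and depends only on the sites of that block. By Hoeffding's inequality, more than half of the blocks are good with probability at least $1-e^{-cN}$.

Given the sites, $T$ is a constant plus a Gaussian quadratic form. It deviates from its conditional mean by more than $N$ conditional standard deviations with probability at most $2e^{-cN}$. A union bound over the good blocks gives
$$
P_{C'}\{|\tilde T-\Phi(C')|>\delta_*\}\le e^{-c\Lambda^5},\qquad\delta_*=\zeta+Ad^{-1/2}+8N\sigma. \tag{12}
$$
No independence of the field values in different blocks was used.

We may assume $\delta_*\le B$, since otherwise (11) is trivial. Put $\xi=e^{-4\Lambda}$. Multiplying the covariance by $1+\xi$ multiplies $\tilde T-b_*-b_0$ by $1+\xi$ in law. After enlarging $A$, (12) therefore also holds under the covariance $(1+\xi)C'$.

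*Step 2: candidates with $g(C')\ge e^{-8\Lambda}$.* On $\Omega$, these satisfy $\Sigma_{C'}\succeq e^{-A\Lambda^2}I$ by (7). Let $J=\lceil A_1\Lambda^2\rceil$. Partition the candidates into cells by rounding $p_0,\dots,p_J$ down to multiples of $2^{-J}$, and $\Phi$ down to a multiple of $1/d$. There are at most $e^{A\Lambda^4}$ cells, and they do not depend on the sites. Choose a representative $C^*$ in each.

By (2), two members of a cell differ by at most $3\cdot2^{-J}$ when $|h^2-1|\le1/2$. If $A_1$ is large, every $C'$ in the cell of $C^*$ therefore satisfies, on $\Omega$,
$$
(1-\xi)\Sigma_{C^*}\preceq\Sigma_{C'}\preceq(1+\xi)\Sigma_{C^*}. \tag{13}
$$
The conditional densities of $\mathbf Y$ then obey
$$f_{C'}\le\Big(\frac{1+\xi}{1-\xi}\Big)^{n/2}f_{(1+\xi)C^*}\le2f_{(1+\xi)C^*}.$$
So $f_C\le2e\,f_{(1+\xi)C^*}$ whenever $\Omega$ holds and the cell meets $\mathcal L$.

For a cell with $|\Phi(C^*)-\Phi(C)|>2\delta_*$, a change of measure now gives
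$$
P_C\big\{\Omega,\ |\tilde T-\Phi(C)|\le\delta_*,\ \text{the cell meets }\mathcal L\big\}
\le2e\,P_{(1+\xi)C^*}\{|\tilde T-\Phi(C^*)|>\delta_*\}\le2e^{1-c\Lambda^5}.
$$
Sum over the cells, and use (12) for $C$ itself. With probability at least $1-2e^{-\Lambda}$, every $C'\in\mathcal L$ with $g(C')\ge e^{-8\Lambda}$ satisfies
$$|\Phi(C')-\Phi(C)|\le2\delta_*+1/d.$$
This is at most the right side of (11).

*Step 3: candidates with $g(C')<e^{-8\Lambda}$.* We have $|\varphi(t)-\varphi(0)|\le4B(1-e^{-t})$. If $g(C)\le e^{-\Lambda}$, it follows that $|\Phi(C')-\Phi(C)|\le8Be^{-\Lambda}$, which suffices.

Suppose instead that $g(C)>e^{-\Lambda}$. On $\Omega$, the conditional variance of $Y_1-Y_2$ is at least $g(C)$ under $C$, and at most $4g(C')$ under $C'$. Outside a further event of probability $2e^{-\Lambda}$,
$$
(Y_1-Y_2)^2\ge e^{-3\Lambda},\qquad\mathbf Y^T\Sigma_C^{-1}\mathbf Y\le e^{2\Lambda}.
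$$
Since $\det\Sigma_C\le1$, we get $-2\ell(C)\le e^{2\Lambda}$.

Put $x=1/g(C')>e^{8\Lambda}$. The Cauchy–Schwarz inequality gives $\mathbf Y^T\Sigma_{C'}^{-1}\mathbf Y\ge x(Y_1-Y_2)^2/4$. Together with (7), this yields
$$
-2\ell(C')\ge\tfrac14e^{-3\Lambda}x-An\Lambda\log x\ge\tfrac14x^{5/8}-Ax^{1/4}\log x\ge e^{4\Lambda}.
$$
So no such $C'$ belongs to $\mathcal L$. ∎

*Proof of parts 1–3.* Use the approximants of Section A.6 in (11). The exceptional event contributes at most $4e^{-\Lambda}$ to the first or second moment of the error.

For part 1, $\Lambda^5=d^{o(1)}$ and $\Lambda^{10}B^K=n^{o(1)}$, so the bound (4) is unchanged.

For part 2, D3 gives
$$\Lambda^5d^{-1/2}\le Ad^{-1/12}\le A(\log d/\log n)^{1/4},$$
and the last term of (11) is $n^{-1/2+o(1)}$. Integrate the second-moment bound over $h\in[0,H]$.

For part 3, take $K=\lfloor2\kappa\rfloor$ and a nearly best approximant. The last two terms of (11) tend to zero.

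*Proof of part 4.* Let $V=e^{-t}$ with $t\sim F$. Define $C_m\in\mathcal R_m$ by giving $A_{k,m}$ the weight $P(\lceil mV\rceil=k)$. Given $V$, draw $V'$ from $\mathrm{Beta}(k,m-k+1)$ with $k=\lceil mV\rceil$. Then $C_m(h)=E(V')^{h^2}$ and $E|V'-V|\le Am^{-1/2}$.

For $1/2\le q\le2$, we have $|V^q-(V')^q|\le2|V-V'|^{1/2}$. Hence, on $\Omega$,
$$\|\Sigma_{C_m}-\Sigma_C\|_F\le Anm^{-1/4}.$$
For fixed $C$, both $k_0!$ and $g(C)^{-k_0}$ are at most $d^{k_0/12}\le(8n)^{1/3}d^{1/12}$. So (7) gives $\Sigma_C\succeq(nd)^{-1}I$. By (8), $\mathrm{TV}(P_{C_m},P_C)\to0$ when $m\ge(nd)^9$. Therefore
$$
P_C\{\ell(C_m)<\ell(C)-1\}\le P(\Omega^c)+\frac{\mathrm{TV}(P_{C_m},P_C)}{1-e^{-1}}\to0.\qquad∎
$$

### A.8 Proof of Theorem 3.5

Let $K=\lfloor2\kappa\rfloor$. Apply Lemma A.5 to $\varphi(t)=e^{-t}t^j/j!$ for each $j\le K$. For some $c>0$, with probability tending to one,
$$
\max_{j\le K}|p_j(C')-p_j(C)|\le d^{-c}\qquad\text{for all }C'\in\mathcal L. \tag{14}
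$$
Decreasing $c$ if necessary, we also have $n\varepsilon^{K+1}\le d^{-c}$. We work on $\Omega$ and on the event (14). All matrices and the vector $\mathbf Y$ now include the site $\mathbf s_0$. Put $\Sigma=\Sigma_C$, whose smallest eigenvalue is bounded away from zero by (7).

**Claim.** *With $\eta=Ad^{-c}$, every $C'\in\mathcal L$ satisfies $(1-\eta)\Sigma\preceq\Sigma_{C'}\preceq(1+\eta)\Sigma$.*

Define
$$
D_{ii'}=\sum_{j\le K}\{p_j(C')-p_j(C)\}(G_{ii'}-u_i-u_{i'})^j .
$$
By (2), the off-diagonal entries of $\Sigma_{C'}-\Sigma-D$ are at most $2(3\varepsilon)^{K+1}$ in absolute value. By (14), its diagonal entries are $O(d^{-c})$. Its operator norm is therefore $O(d^{-c})$, and it remains to bound $D$.

Let $\mathbf u_l=(u_i^l)_i$. The matrix $D$ is a combination, with coefficients $O(d^{-c})$, of boundedly many matrices
$$(\mathbf u_l\mathbf u_{l'}^T+\mathbf u_{l'}\mathbf u_l^T)\circ G^{\circ k},\qquad k+l+l'\le K.$$
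Since $\pm(\mathbf y\mathbf z^T+\mathbf z\mathbf y^T)\preceq\mathbf y\mathbf y^T+\mathbf z\mathbf z^T$, it suffices to show that
$$
(\mathbf u_l\mathbf u_l^T)\circ G^{\circ k}\preceq A\Sigma\qquad(k,l\le K). \tag{15}
$$

Choose a compact interval $\mathcal I\subset(0,\infty)$ whose interior contains $K+1$ support points of $F$. The functions $(-t)^j/j!$, $j\le K$, are linearly independent in $L^2(F|_{\mathcal I})$. Let $\phi_0,\dots,\phi_K$ be the dual basis of their span. Taylor's formula gives
$$
\mathbf u_l=\int_{\mathcal I}\phi_l(t)\mathbf v_t\,dF(t)+\mathbf z_l,\qquad\|\mathbf z_l\|^2\le An\varepsilon^{2K+2}\le A.
$$
Thus
$$\mathbf u_l\mathbf u_l^T\preceq A\int_{\mathcal I}\mathbf v_t\mathbf v_t^T\,dF+AI.$$
Multiply entrywise by $G^{\circ k}$ and use (6). This proves (15), and hence the claim.

The kriging variance $v_{C'}$ is the minimum of $\mathbf a^T\Sigma_{C'}\mathbf a$ over vectors with $a_0=1$. The claim therefore gives $|v_{C'}/v_C-1|\le\eta$, which is the second assertion. Note also that $v_C$ is at most one and is bounded away from zero.

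Let $\mathbf a_{C'}$ be the minimizing vector, so that
$$\hat Y_C-\hat Y_{C'}=(\mathbf a_{C'}-\mathbf a_C)^T\mathbf Y.$$
Whenever the inequalities of the claim hold with some $\eta\le1/2$, orthogonality of the best predictor gives
$$
(\mathbf a_{C'}-\mathbf a_C)^T\Sigma(\mathbf a_{C'}-\mathbf a_C)=\mathbf a_{C'}^T\Sigma\,\mathbf a_{C'}-v_C\le\Big(\frac{1+\eta}{1-\eta}-1\Big)v_C\le4\eta. \tag{16}
$$

Because $C'$ may depend on $\mathbf Y$, we finish with the cells from Step 2 of Lemma A.5. By (14), each $C'\in\mathcal L$ has $g(C')\ge g(C)/2$, so it lies in a cell. By (13), the representative $C^*$ of that cell satisfies the inequalities of the claim with $\eta$ replaced by $\eta'=2\eta+2\xi$.

The set of representatives satisfying these inequalities depends only on the sites, and it has at most $e^{A\Lambda^4}$ members. Given the sites, each $(\mathbf a_{C^*}-\mathbf a_C)^T\mathbf Y$ in this set is centered Gaussian with variance at most $4\eta'$, by (16). Their maximum absolute value is therefore $O_P(\Lambda^2\sqrt{\eta'})=o_P(1)$.

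Finally, apply (16) to the pair $C^*,C'$ with $\xi$ in place of $\eta$. Since $\Sigma\preceq2\Sigma_{C^*}$,
$$
|(\mathbf a_{C'}-\mathbf a_{C^*})^T\mathbf Y|\le\sqrt{8\xi}\,\|\Sigma^{-1/2}\mathbf Y\|=O_P(\sqrt{n\xi})=o_P(1),
$$
uniformly over $C'\in\mathcal L$. This proves the first assertion. ∎
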